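# The Cost of an Unknown Mean for General Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** To first order, the spectral parameters of a stationary Gaussian process with long memory, short memory or anti-persistence can be estimated as accurately with an unknown mean as with a known one. This paper asks how many observations the unknown mean costs, and whether the exact maximum likelihood estimator (MLE) pays the lowest price. We expand mean squared errors to order $(\log n)^2/n^2$ and prove a matching local minimax bound over all estimators. In units of an explicit multiple of $(\log n)^2$ observations, the unavoidable cost is $1/2$. The restricted MLE pays $1/2$, whereas the exact MLE pays $3/4$. The plug-in MLE built on a mean estimator of efficiency $1/(1+r)$ pays $3/4-r/2+3r^2/4$. Subtracting the sample mean is therefore better than joint estimation whenever its efficiency lies strictly between $3/5$ and $1$. We also locate the two thresholds at which the plug-in MLE breaks down for non-invertible processes.

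## 1 Introduction

Stationary Gaussian processes whose spectral density behaves like $|\omega|^{-\alpha}$ near zero are standard models for persistence and roughness. They include the ARFIMA process (Hosking, 1981), fractional Gaussian noise (fGn) and the fractional Ornstein–Uhlenbeck (fOU) process. In applications, both the memory parameter $\alpha$ and the mean $\mu$ are usually unknown.

The first-order likelihood theory is now well developed. Dahlhaus (1989) and Lieberman, Rosemarin and Rousseau (2012) studied the plug-in MLE, which replaces $\mu$ by a preliminary estimator. Takabatake, Yu and Zhang (2025), hereafter TYZ, studied the exact MLE, which estimates all parameters jointly. They proved local asymptotic normality (LAN) for all $\alpha<1$. Their Fisher information is block diagonal, so the unknown mean costs nothing in the limit.

Simulations give a different picture. Cheung and Diebold (1994) found that estimating the mean noticeably worsens the estimate of memory. TYZ observed that estimating it efficiently does not remove this loss. Their Table 1 has a further feature: in all eight anti-persistent designs, the plug-in MLE of the memory parameter has a *smaller* mean squared error (MSE) than the exact MLE. How large is the loss, how much of it is unavoidable, and can a worse estimator of the mean really give a better estimator of the memory?

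Earlier higher-order work concerns bias and distributional approximation. Lieberman, Rousseau and Zucker (2003) obtained Edgeworth expansions under long memory. The closest work is Lieberman (2005), who found an additional bias term for the plug-in MLE in long-memory ARFIMA models; see also Lieberman and Phillips (2005). Johansen and Nielsen (2016) and Kılınç and Massmann (2024) computed the bias caused by an unknown level for conditional sum-of-squares estimators. The restricted, or modified profile, likelihood has been used to reduce such bias (An and Bloomfield, 1993; Hauser, 1999; Doornik and Ooms, 2003). To our knowledge, none of this work gives a second-order expansion of the risk or a lower bound for it.

The usual tools do not reach the required precision. The trace approximations used by TYZ have error $O(n^\epsilon)$ (Lieberman and Phillips, 2004; Takabatake, 2024), which hides the whole effect. Regular second-order theory, as in Hirukawa, Taniguchi and Hallin (2026), assumes that the information is linear in $n$ up to a bounded term. We show that this fails here.

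Our contributions are as follows. First, we find the second term of the Fisher information, which has order $(\log n)^2$. Second, we expand the MSE of the known-mean, restricted, exact and plug-in MLEs. Third, we prove a second-order local minimax bound, with no unbiasedness or invariance restriction. The restricted MLE attains it, while the exact and plug-in MLEs do not. Fourth, we show that the plug-in MLE based on the sample mean is first-order efficient exactly when $\alpha>-3/2$, and is inconsistent when $\alpha<-2$.

Section 2 states these results. Section 3 gives examples, Section 4 compares the theory with the simulations of TYZ, and Section 5 concludes. All proofs are in the appendices.

## 2 Alternative MLEs and Second-Order Properties

### 2.1 Notation and Four MLEs

Write $L:=\log n$ and $h(\omega):=-\log|1-e^{i\omega}|$. Integrals without limits are over $[-\pi,\pi]$ with respect to $d\omega/2\pi$. Let $\Sigma_n(f)$ be the $n\times n$ matrix with entries $\int e^{i(j-k)\omega}f$.

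We observe $\mathbf X_n=(X_1,\dots,X_n)^\top\sim\mathcal N(\mu\mathbf 1_n,\Sigma_n(f_\theta))$, where $\mu\in\mathbb R$, $\theta$ lies in a compact set $\Theta\subset\mathbb R^p$, and
$$
f_\theta(\omega)=|1-e^{i\omega}|^{-\alpha(\theta)}e^{\chi_\theta(\omega)}=\exp\{\alpha(\theta)h(\omega)+\chi_\theta(\omega)\}.
$$
The spectral density is $f_\theta/2\pi$. Denote the log-likelihood by $\ell_n(\theta,\mu)$, and put
$$
k_n(\theta):=\mathbf 1_n^\top\Sigma_n(f_\theta)^{-1}\mathbf 1_n,\qquad 
\mu_n(\theta):=\mathbf 1_n^\top\Sigma_n(f_\theta)^{-1}\mathbf X_n/k_n(\theta).
$$
Then $\mu_n(\theta)$ is the best linear unbiased estimator of $\mu$. It has variance $1/k_n(\theta)$ and is independent of the differences $X_{j+1}-X_j$. If $\ell_n^{\mathrm R}(\theta)$ is the log-likelihood of these $n-1$ differences, we have the familiar factorization (Harville, 1974)
$$
\ell_n(\theta,\mu)=\ell_n^{\mathrm R}(\theta)+\frac12\log\frac{k_n(\theta)}{2\pi}-\frac{k_n(\theta)}2(\mu_n(\theta)-\mu)^2. \tag{1}
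$$

We compare four estimators, each a measurable maximizer over $\Theta$:

- the **known-mean MLE** $\widehat\theta_n^{\mathrm K}$ maximizes $\ell_n(\theta,\mu)$ at the true $\mu$;
- the **restricted MLE** $\widehat\theta_n^{\mathrm R}$ maximizes $\ell_n^{\mathrm R}(\theta)$;
- the **exact MLE** $\widehat\theta_n^{\mathrm E}$ maximizes $\ell_n(\theta,\mu_n(\theta))$;
- the **plug-in MLE** $\widehat\theta_n^{\mathrm P}$ maximizes $\ell_n(\theta,\widetilde\mu_n)$.

Here $\widetilde\mu_n=\sum_j\widetilde w_{n,j}X_j$ has non-random weights that sum to one. Its excess relative variance is
$$
r_n(\theta):=k_n(\theta)\operatorname{Var}_\theta(\widetilde\mu_n)-1\ge0 .
$$

### 2.2 Expansions of the Fisher Information and the MSE

Write $\partial_j:=\partial/\partial\theta_j$.

**Assumption 1.** The following hold for $\theta$ in a neighborhood of $\Theta$.

1. $\alpha(\theta)<1$, and $\alpha$ is five times continuously differentiable.
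2. $\chi_\theta(\omega)$ is even in $\omega$. It and its $\theta$-derivatives up to order five exist and are jointly continuous in $(\theta,\omega)$.
3. $\chi_\theta$ and $\partial_j\chi_\theta$ are continuously differentiable in $\omega\in(0,\pi]$. For some $M,\gamma>0$, their $\omega$-derivatives are bounded in absolute value by $M\omega^{\gamma-1}$.

**Assumption 2.** Distinct points of $\Theta$ give distinct $f_\theta$, and the matrix $\mathcal F(\theta):=\big(\tfrac12\int\partial_i\log f_\theta\,\partial_j\log f_\theta\big)_{i,j}$ is invertible on $\Theta$.

Assumption 1 requires more regularity than the conditions of TYZ, but it allows the same range of memory.

Fix a compact subset $\Theta_0$ of the interior of $\Theta$. Remainders are uniform over $\theta\in\Theta_0$ and $\mu\in\mathbb R$. Suppressing $\theta$, define
$$
a:=\nabla\alpha,\qquad b:=\mathcal F^{-1}a,\qquad 
\mathcal M_n(c):=\frac{\mathcal F^{-1}}n+\Big(c-\frac\alpha4\Big)\frac{L^2}{n^2}\,bb^\top .
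$$
Let $\mathcal I_n$ and $\mathcal I_n^{\mathrm R}$ be the Fisher information matrices for $\theta$ in $\mathbf X_n$ and in its differences.

**Theorem 2.1.** *Under Assumption 1,*
$$
\mathcal I_n=n\mathcal F+\frac\alpha4L^2aa^\top+O(L),\qquad 
\mathcal I_n^{\mathrm R}=n\mathcal F+\frac{\alpha-2}4L^2aa^\top+O(L).
$$

The proof is in Section A.1. For the plug-in MLE we need one more condition.

**Assumption 3.** There are $C,q>0$ such that $\alpha>1-2q$ on $\Theta_0$ and $|\sum_j\widetilde w_{n,j}e^{ij\omega}|\le C(1+n|\omega|)^{-q}$ for $|\omega|\le\pi$.

The sample mean satisfies this with $q=1$ throughout the invertible range $\alpha>-1$.

**Theorem 2.2.** *Let Assumptions 1 and 2 hold, together with Assumption 3 in case $\mathrm P$. For $\bullet\in\{\mathrm K,\mathrm R,\mathrm E,\mathrm P\}$,*
$$
\mathbb E\big[(\widehat\theta_n^\bullet-\theta)(\widehat\theta_n^\bullet-\theta)^\top\big]=\mathcal M_n(c_\bullet)+O(L/n^2),
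$$
*where*
$$
c_{\mathrm K}=0,\qquad c_{\mathrm R}=\frac12,\qquad c_{\mathrm E}=\frac34,\qquad c_{\mathrm P}=\frac34-\frac{r_n}2+\frac{3r_n^2}4 .
$$
*Up to $O(1/n)$, the four biases are $0$, $0$, $-Lb/(2n)$ and $(r_n-1)Lb/(2n)$.*

The proof is in Section A.2.

**Remark 2.1.** The constants can be understood from (1). The single variable $\mu_n(\theta)-\mu$ has variance of order $n^{\alpha-1}$, so it carries information of about $L^2/2$ on $\alpha$. This variable is unobservable when $\mu$ is unknown. The restricted MLE discards it. The exact MLE acts as if it had been observed to be zero, which adds a squared bias of $1/4$. The plug-in MLE substitutes $\mu_n(\theta)-\widetilde\mu_n$, whose variance is $r_n$ times the correct one. For small $r_n$ this removes some bias and adds little noise.

### 2.3 Minimax Bound and Second-Order Efficiency of the Restricted MLE

**Theorem 2.3.** *Let Assumptions 1 and 2 hold and fix $t\in\mathbb R^p$. There is a constant $C$ with the following property. Let $n\ge 3$, $\mu_0\in\mathbb R$, $0<\delta\le1$ and $\{|\theta-\theta_0|\le\delta\}\subset\Theta_0$. Then every estimator $T_n$ satisfies*
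$$
\sup_{|\theta-\theta_0|\le\delta,\ |\mu-\mu_0|\le\delta}\Big\{\mathbb E_{\theta,\mu}(T_n-t^\top\theta)^2-t^\top\mathcal M_n(\tfrac12)t\Big\}\ge-\frac{C(L+\delta^{-2})}{n^2},
$$
*where $\mathcal M_n$ is evaluated at $\theta$. If $\mu$ is fixed at $\mu_0$, the same bound holds with $\mathcal M_n(0)$.*

The proof is in Section A.3. The right-hand side is $o(L^2/n^2)$ even for shrinking neighborhoods, provided $\delta L\to\infty$. Hence $\widehat\theta_n^{\mathrm K}$ and $\widehat\theta_n^{\mathrm R}$ are second-order locally minimax for known and unknown $\mu$, respectively. The exact MLE misses the bound whenever $t^\top b\neq0$.

Equating the expansions in Theorem 2.2 converts these differences into deficiencies in the sense of Hodges and Lehmann (1970).

**Corollary 2.4 (Cost in Observations).** *Suppose $t^\top b\ne0$. To match the MSE of $t^\top\widehat\theta_n^{\mathrm K}$, the restricted and exact MLEs need*
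$$
c_\bullet\,\frac{(t^\top b)^2}{t^\top\mathcal F^{-1}t}\,(\log n)^2+O(\log n)
$$
*additional observations, with $c_{\mathrm R}=1/2$ and $c_{\mathrm E}=3/4$.*

**Remark 2.2.** The information for $(\theta,\mu)$ is block diagonal for every $n$, so the Cramér–Rao bound cannot detect this cost. In regular models, deficiencies are bounded and are comparable to the information in a prior (Levit, 1980). Here the term $L^2$ dominates the prior information, and the bound does not depend on a choice of prior or bias correction.

### 2.4 Comparison of the Exact and Plug-in MLEs

We have $c_{\mathrm P}-c_{\mathrm E}=r_n(3r_n-2)/4$ and $c_{\mathrm P}=\frac23+\frac34(r_n-\frac13)^2$. This gives the following ranking.

**Corollary 2.5.** *Let Assumptions 1–3 hold, let $t^\top b\ne0$, and suppose that $\widetilde\mu_n$ has limiting efficiency $e=\lim(1+r_n)^{-1}$. For all large $n$, $t^\top\widehat\theta_n^{\mathrm P}$ has a strictly smaller MSE than $t^\top\widehat\theta_n^{\mathrm E}$ if $3/5<e<1$, and a strictly larger one if $e<3/5$. The limit of $c_{\mathrm P}$ is smallest at $e=3/4$, where it equals $2/3$. No such plug-in MLE attains the minimax bound.*

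For the sample mean and $d=\alpha/2\in(-1/2,1/2)$, the limiting efficiency is
$$
e(d)=\frac{(2d+1)\Gamma(d+1)\Gamma(2-2d)}{\Gamma(1-d)}
$$
(Adenstedt, 1974; Samarov and Taqqu, 1988). Numerically, $3/5<e(d)<1$ for $-0.389<d<1/2$, $d\ne0$.

When $\alpha\le-1$, the sample mean has $r_n\to\infty$. The next theorem, proved in Section A.4, shows when this matters at first order.

**Theorem 2.6.** *Let Assumptions 1 and 2 hold and let $\widetilde\mu_n$ be the sample mean. Fix an interior point $\theta$ with $\alpha\le-1$ and $a\ne0$.*

1. *If $\alpha>-3/2$, then $\sqrt n(\widehat\theta_n^{\mathrm P}-\widehat\theta_n^{\mathrm E})\to0$ in probability.*
2. *If $-2<\alpha\le-3/2$, then $n^{2+\alpha}L^{-1}(\widehat\theta_n^{\mathrm P}-\theta)\to\frac12\varrho Z^2b$ in law, where $Z\sim\mathcal N(0,1)$ and $\varrho=\lim n^{1+\alpha}r_n\in(0,\infty)$.*
3. *If $\alpha=-2$, then $\mathbb P(|\widehat\theta_n^{\mathrm P}-\theta|>L^{-2})\to1$.*
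4. *If $\alpha<-2$, then $\mathbb P(|\widehat\theta_n^{\mathrm P}-\theta|>\epsilon)\to1$ for some $\epsilon>0$.*

**Remark 2.3.** The case $\alpha=-2$ arises when a trend-stationary short-memory series is differenced. Demeaning the differences then destroys every polynomial rate, while the exact and restricted MLEs still obey Theorem 2.2. The thresholds $d=-3/4$ and $d=-1$ resemble the thresholds $3/4$ and $1$ for the local Whittle estimator (Phillips and Shimotsu, 2004).

## 3 Examples

We verify Assumption 1 for the three models of TYZ, on parameter sets where Assumption 2 holds.

### 3.1 Gaussian ARFIMA Process

Here $\alpha=2d$, and $e^{\chi_\theta}$ is proportional to a stationary and invertible ARMA spectral density. Assumption 1 therefore holds for every $d<1/2$.

For ARFIMA$(0,d,0)$ with $\theta=(d,\sigma)^\top$, we have $\mathcal F=\operatorname{diag}(\pi^2/6,2/\sigma^2)$ and $b=(12/\pi^2,0)^\top$. Thus
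$$
\mathbb E(\widehat d_n^{\,\bullet}-d)^2=\frac6{\pi^2n}\Big\{1+\frac{12(2c_\bullet-d)}{\pi^2}\frac{(\log n)^2}n+O\Big(\frac{\log n}n\Big)\Big\}. \tag{2}
$$
To leading order, the unknown mean costs $12(\log n)^2/\pi^2$ observations, and the exact MLE pays $18(\log n)^2/\pi^2$. At $n=250$ these numbers are $37$ and $56$.

### 3.2 Fractional Gaussian Noise

Here $f_\theta\propto|1-e^{i\omega}|^2\sum_k|\omega+2\pi k|^{-1-2H}$ and $\alpha=2H-1$. Separating the term $k=0$ writes $e^{\chi_\theta}$ as a smooth positive function times $1+|\omega|^{1+2H}R_H(\omega)$, where $R_H$ is smooth and positive on $[-\pi,\pi]$. So Assumption 1 holds for $0<H<1$. By Corollary 2.5, demeaning eventually beats the exact MLE of $H$ whenever $H>0.111$ and $H\ne1/2$.

### 3.3 Fractional Ornstein–Uhlenbeck Process

With sampling interval $\Delta$ and mean reversion $\kappa$,
$$
f_\theta(\omega)\propto\frac{|\omega|^{1-2H}}{(\kappa\Delta)^2+\omega^2}+R_\theta(\omega),
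$$
where $R_\theta$ is smooth and positive on $[-\pi,\pi]$. Assumption 1 holds with $\gamma<\min_\Theta|2H-1|$, provided $\Theta$ lies on one side of $H=1/2$.

For $H>1/2$ we have $\alpha=2H-1$, and the estimators are ranked as for fGn. For $H<1/2$ we have $\alpha\equiv0$. Then $b=0$, and the four MSEs agree up to $O(L/n^2)$.

## 4 Monte Carlo Evidence

We ran no new simulations. Table 1 is computed from the biases and standard deviations that TYZ report for ARFIMA$(0,d,0)$, based on 1000 replications. Each entry is the excess MSE of $\widehat d$ over the known-mean MLE, divided by $144L^2/(\pi^4n^2)$.

**Table 1.** Empirical counterparts of $c_{\mathrm E}=0.75$ and $c_{\mathrm P}$.

| $d$ | −0.4 | −0.3 | −0.2 | −0.1 | 0 | 0.1 | 0.2 | 0.3 | 0.4 |
|---|---|---|---|---|---|---|---|---|---|
| Exact, $n=250$ | 0.30 | 0.85 | 0.87 | 0.89 | 0.85 | 0.95 | 0.99 | 1.46 | 1.63 |
| Plug-in, $n=250$ | −0.03 | 0.54 | 0.69 | 0.81 | 0.83 | 0.95 | 1.00 | 1.47 | 1.62 |
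| Exact, $n=1000$ | 0.79 | 0.57 | 0.51 | 0.91 | 0.68 | 0.66 | 1.26 | 1.16 | 1.68 |
| Plug-in, $n=1000$ | 0.43 | 0.40 | 0.39 | 0.89 | 0.68 | 0.66 | 1.26 | 1.16 | 1.66 |
| Limit of $c_{\mathrm P}$ | 0.81 | 0.68 | 0.72 | 0.75 | 0.75 | 0.75 | 0.74 | 0.74 | 0.74 |

We note three findings. First, the expansion captures the size of the loss for moderate $d$. At $d=0$, (2) predicts that the MSE of the exact MLE exceeds that of the known-mean MLE by 22% at $n=250$ and 9% at $n=1000$. The simulated figures are 24% and 8%.

Second, the predicted additional bias of the exact MLE at $n=1000$ is $-0.0042$. The nine simulated values lie between $-0.0045$ and $-0.0035$.

Third, the remainder is only of relative order $1/\log n$, and it is still visible. The loss exceeds the leading term near $d=1/2$, and so does the advantage of the plug-in MLE for $d\le-0.2$. The reversal predicted at $d=-0.4$ has not yet appeared. The simulated $r_n$ there is about $0.5$ at $n=1000$, still below $2/3$.

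## 5 Conclusion

When the memory of a Gaussian process is unknown, an unknown mean costs a number of observations that grows like $(\log n)^2$. The likelihood of the first differences attains the minimum cost, and the exact MLE pays one and a half times as much. A moderately inefficient estimator of the mean recovers part of this excess, but at most one third of it. The term of order $(\log n)/n^2$ and the fOU model at $H=1/2$ are left open.

## A Appendix: Proof of Theorems

We first fix notation for both appendices. The lemmas of Appendix B use only this notation and none of the theorems.

Call an even continuous function $\chi$ *regular* if $|\chi|\le M$ and $|\chi'(\omega)|\le M|\omega|^{\gamma-1}$ for $\omega\neq0$. Call $f=e^{\alpha h+\chi}$ *admissible* if $\chi$ is regular and $-M\le\alpha\le\bar\alpha$, where $0\le\bar\alpha<1$. Bounds for admissible $f$ depend only on $(M,\gamma,\bar\alpha)$, which we may change finitely many times. With this convention:

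- $f_\theta$ and $|1-e^{i\omega}|^2f_\theta$ are admissible;
- products of regular functions are regular;
- $h\cdot(\chi-\chi(0))$ is regular whenever $\chi$ is.

Put $z=e^{i\omega}$. Identify $\mathbb C^n$ with the space $\mathcal P_n$ of polynomials in $z$ of degree less than $n$, and let $\|g\|^2=\int|g|^2f$. Let $P_n$ be the orthogonal projection of $L^2(f)$ onto $\mathcal P_n$, with kernel $K_n$. For real even $\psi$, the matrix
$$
A(\psi):=\Sigma_n(f)^{-1/2}\Sigma_n(\psi f)\Sigma_n(f)^{-1/2}
$$
represents $P_n\psi P_n$ under the isometry $g\mapsto\Sigma_n(f)^{1/2}g$.

For $\psi,\phi$ bounded by a power of $2+|h|$, define
$$
\tau_f(\psi):=\operatorname{Tr}A(\psi)=\int\psi(\omega)K_n(\omega,\omega)f(\omega),\qquad 
V_f(\psi,\phi):=\tau_f(\psi\phi)-\operatorname{Tr}[A(\psi)A(\phi)].
$$
Writing $\Delta\psi=\psi(x)-\psi(y)$, the reproducing property of $K_n$ gives
$$
V_f(\psi,\phi)=\frac12\iint\Delta\psi\,\Delta\phi\,|K_n(x,y)|^2f(x)f(y). \tag{A.1}
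$$
Thus $V_f$ is a positive semidefinite form, and $V_f(\psi):=V_f(\psi,\psi)=\|(1-P_n)\psi P_n\|_{\mathrm{HS}}^2$. Direct differentiation gives
$$
\frac d{ds}\log\det\Sigma_n(fe^{s\phi})=\tau_{fe^{s\phi}}(\phi),\qquad 
\frac d{ds}\tau_{fe^{s\phi}}(\psi)=V_{fe^{s\phi}}(\psi,\phi). \tag{A.2}
$$
These are the mean and covariance formulas for orthogonal polynomial ensembles. The use of low-rank commutators to bound $V_f$ in Lemma B.3 also comes from that literature; see Breuer and Duits (2014).

An event is *overwhelming* if its complement has probability $O(n^{-m})$ for every $m$. We write $Y_n=O_*(x_n)$ if $\mathbb E|Y_n|^m=O(x_n^m)$ for every $m$.

### A.1 Proof of Theorem 2.1

Let $f=f_\theta=e^{\alpha h+\chi}$ and $\psi_i:=\partial_i\log f_\theta=a_ih+\partial_i\chi_\theta$. By Lemma B.3 and the Cauchy–Schwarz inequality,
$$
2(\mathcal I_n)_{ij}=\operatorname{Tr}[A(\psi_i)A(\psi_j)]=\tau_f(\psi_i\psi_j)+O(L).
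$$
Write $\psi_i\psi_j=a_ia_jh^2+\phi$. Then $\phi$ is a multiple of $h$ plus a regular function. By (A.2) and Lemmas B.2 and B.3,
$$
\tau_f(\phi)=n\int\phi+\int_0^1V_{f^s}(\phi,\log f)\,ds=n\int\phi+O(L),
$$
$$
\tau_f(h^2)=\tau_{e^{\alpha h}}(h^2)+\int_0^1V_{e^{\alpha h+s\chi}}(h^2,\chi)\,ds=n\int h^2+\frac\alpha2L^2+O(L).
$$
This proves the first expansion.

The differences have covariance matrix $\Sigma_{n-1}(|1-z|^2f_\theta)$. This model has the same $\mathcal F$ and $a$, and its exponent is $\alpha-2$. The second expansion follows. ∎

### A.2 Proof of Theorem 2.2

Let $\theta$ be the true value, $\Sigma:=\Sigma_n(f_\theta)$ and $w:=\Sigma^{-1}\mathbf 1_n/k_n$. Set
$$
\xi:=\Sigma^{-1/2}(\mathbf X_n-\mu\mathbf 1_n),\quad 
u:=k_n^{1/2}\Sigma^{1/2}w,\quad 
y:=k_n^{1/2}\Sigma^{1/2}(\widetilde w-w),\quad \eta:=y^\top\xi .
$$
Then $\xi$ is standard Gaussian, $|u|=1$, $u^\top y=0$ and $|y|^2=r_n$. We will also use
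$$
\zeta:=\Sigma^{-1/2}(\widetilde\mu_n\mathbf 1_n-\mathbf X_n)=(u^\top\xi+\eta)u-\xi .
$$
Outside case P, put $y=0$ and $r_n=0$.

By (1), each estimator maximizes $G=\ell+\Lambda$, where $\ell$ is the log-likelihood of a centered model satisfying Assumptions 1 and 2. In case K this is the model for $\mathbf X_n-\mu\mathbf 1_n$, and otherwise $\ell=\ell_n^{\mathrm R}$. In cases K and R, $\Lambda=0$. In the other two cases,
$$
\Lambda=\tfrac12\log k_n-\tfrac12D,
$$
with $D=0$ in case E and $D(\theta')=k_n(\theta')(\widetilde\mu_n-\mu_n(\theta'))^2$ in case P. Write $\varepsilon:=\widehat\theta_n^\bullet-\theta$.

**Step 1: Localization.** We have $D\ge0$ and $D(\theta)=\eta^2$, while $\log k_n=O(L)$ on $\Theta$ by Lemma B.4. Hence $\sup_\Theta\Lambda-\Lambda(\theta)\le CL+\eta^2/2$. The event $\{\eta^2\le r_nL^2\}$ is overwhelming. Lemma B.5 therefore shows that
$$
|\varepsilon|\le CL\sqrt{(1+r_n)/n} \tag{A.3}
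$$
on an overwhelming event. All variables below have polynomially bounded moments, so the complement of this event does not affect any $O_*$ bound.

**Step 2: General bounds on derivatives.** Let $1\le m\le5$. At any parameter value, an $m$th derivative of $\Sigma^{-1}$ has the form $\Sigma^{-1/2}B\Sigma^{-1/2}$, and an $m$th derivative of $\log\det\Sigma$ has the form $\operatorname{Tr}B'$. Here $B$ and $B'$ are linear combinations of the products in Lemma B.1, with operator norms $O(L^m)$.

By that lemma, the derivatives of $\ell$ at $\theta$ are Gaussian quadratic forms whose means and joint cumulants are $O(n)$. Moreover, for $x\ne0$,
$$
\big|\nabla^m\log\big(x^\top\Sigma_n(f_{\theta'})^{-1}x\big)\big|\le CL^m. \tag{A.4}
$$
So these quadratic forms change by a bounded factor on $\{|\theta'-\theta|\le1/L\}$. Provided $r_n=O(n)$, it follows that
$$
\sup_{|\theta'-\theta|\le1/L}|\nabla^mG(\theta')|=O_*(nL^m). \tag{A.5}
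$$
In case P we used that $G$ equals $\ell_n(\cdot,\widetilde\mu_n)$ up to a constant, and that $|\zeta|^2=O_*(n+r_n)$.

**Step 3: Derivatives of $\Lambda$ in cases E and P.** In case P, Assumption 3 and the substitution $s=n\omega$ give
$$
\|(1+|h-L|)\widetilde w\|^2\le Cn^{\alpha-1}\int_0^\infty(1+|\log s|)^2(1+s)^{-2q}s^{-\alpha}\,ds\le C/k_n .
$$
In particular $r_n=O(1)$. Together with Lemma B.4, this yields $\|(\psi_i-a_iL)g\|=O(k_n^{-1/2})$ for $g\in\{w,\widetilde w\}$.

Put $A_i:=A(\psi_i)$ and $A_{ij}:=A(\partial_i\partial_jf_\theta/f_\theta)$. We have $\partial_i\partial_jf_\theta/f_\theta=\psi_i\psi_j+O(1+|h|)$ and
$$
\psi_i\psi_j-a_ia_jL^2=\psi_i(\psi_j-a_jL)+a_jL(\psi_i-a_iL).
$$
Lemma B.1 gives $\|P_n\psi_i\|_{\mathrm{op}}=\|\psi_iP_n\|_{\mathrm{op}}=O(L)$. Hence, in Euclidean norm,
$$
A_ix=a_iLx+O(1),\qquad A_{ij}x=a_ia_jL^2x+O(L),\qquad x\in\{u,y\}. \tag{A.6}
$$

Define
$$
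\bar k(\theta'):=\frac{k_n(\theta')}{k_n(\theta)},\qquad 
N(\theta'):=k_n(\theta)^{-1/2}\mathbf 1_n^\top\Sigma_n(f_{\theta'})^{-1}(\widetilde\mu_n\mathbf 1_n-\mathbf X_n).
$$
In case P, $D=N^2/\bar k$ and $N(\theta)=u^\top\zeta=\eta$. With $B_{ij}:=A_iA_j+A_jA_i-A_{ij}$, (A.6) gives, at $\theta$,
$$
\begin{aligned}
\partial_i\bar k&=-u^\top A_iu=-a_iL+O(1),&\partial_i\partial_j\bar k&=u^\top B_{ij}u=a_ia_jL^2+O(L),\\
\partial_iN&=-u^\top A_i\zeta=-a_iL\eta+O_*(1),&\partial_i\partial_jN&=u^\top B_{ij}\zeta=a_ia_jL^2\eta+O_*(L).
\end{aligned}
$$
The remainders in the second line are linear in $\xi$. Therefore, in both cases, $\beta:=\nabla\Lambda(\theta)$ and $J:=\nabla^2\Lambda(\theta)$ satisfy
$$
\beta_i=\tfrac12a_iL(\eta^2-1)+\eta\,x_i^\top\xi+\beta_i^0,\qquad 
J=-\tfrac12L^2\eta^2aa^\top+O_*(L), \tag{A.7}
$$
where $x_i$ and $\beta_i^0$ are non-random and $|x_i|+|\beta_i^0|=O(1)$.

By Step 2, the $m$th derivatives of $\bar k$ and $N$ at $\theta$ are $O_*(L^m)$. Hence the same is true of $\Lambda$.

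**Step 4: Stochastic expansion.** Let $\mathcal I$ be the Fisher information of $\ell$. At $\theta$, put
$$
S:=\nabla\ell,\qquad \Xi:=\nabla^2\ell+\mathcal I,\qquad T:=\mathbb E\nabla^3\ell,\qquad U:=\mathcal I^{-1}S.
$$
By Steps 2 and 3, each of $S$, $\Xi$ and $\nabla^3G(\theta)-T$ is $O_*(\sqrt n)$. Also $T=O(n)$ and $\nabla^4G(\theta)=O_*(n)$.

On the event (A.3) the estimator is an interior point, so $\nabla G(\theta+\varepsilon)=0$. Taylor's theorem, with (A.5) for $m=5$, gives
$$
\mathcal I\varepsilon=S+\beta+(\Xi+J)\varepsilon+\tfrac12T[\varepsilon,\varepsilon]
+O_*(\sqrt n)|\varepsilon|^2+O_*(n)|\varepsilon|^3+O_*(nL^5)|\varepsilon|^4 .
$$
Inserting (A.3) shows that $\varepsilon=O_*(n^{-1/2})$. Inserting this bound gives $\varepsilon=U+O_*(L/n)$. A final substitution yields
$$
\mathcal I\varepsilon=S+\beta+W+JU+O_*(Ln^{-1/2}),\qquad W:=\Xi U+\tfrac12T[U,U]=O_*(1). \tag{A.8}
$$
Taking expectations and using (A.7) proves the bias formulas.

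**Step 5: Second moments.** Third moments of $(S,\Xi)$ are cumulants and hence $O(n)$. It follows that $\mathbb E[WS^\top]=O(1)$. Since $\beta=O_*(L)$ and $JU=O_*(L^2n^{-1/2})$, (A.8) gives
$$
\mathcal I\,\mathbb E[\varepsilon\varepsilon^\top]\,\mathcal I=\mathcal I+\mathbb E[\beta\beta^\top]+\Omega+\Omega^\top+O(L),\qquad 
\Omega:=\mathbb E[(\beta+JU)S^\top].
$$
In cases K and R we have $\beta=0$ and $J=0$, and Theorem 2.1 finishes the proof.

In cases E and P, the differences correspond to the subspace $u^\perp$. Hence
$$
S_i=\tfrac12(\xi^\top\widetilde A_i\xi-\operatorname{Tr}\widetilde A_i),\qquad \widetilde A_i:=(I-uu^\top)A_i(I-uu^\top).
$$
The Gaussian moment formulas and (A.6) give
$$
\mathbb E[\eta^2S_i]=y^\top A_iy=a_iLr_n+O(1),\qquad 
\mathbb E[\eta(x_j^\top\xi)S_i]=y^\top\widetilde A_ix_j=O(L),
$$
$$
\mathbb E[\eta^2S_iS_j]=r_n\mathcal I_{ij}+2y^\top\widetilde A_i\widetilde A_jy=r_n\mathcal I_{ij}+O(L^2).
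$$
By (A.7),
$$
\mathbb E[\beta S^\top]=\tfrac12r_nL^2aa^\top+O(L),\qquad 
\mathbb E[JUS^\top]=-\tfrac12r_nL^2aa^\top+O(L).
$$
The leading terms cancel, so $\Omega=O(L)$. Finally,
$$
\mathbb E[\beta\beta^\top]=\tfrac14(1-2r_n+3r_n^2)L^2aa^\top+O(L).
$$
Theorem 2.1 gives $\mathcal I^{-1}=\mathcal M_n(\frac12)+O(L/n^2)$. The constant is therefore $\frac12+\frac14(1-2r_n+3r_n^2)$, as claimed. ∎

### A.3 Proof of Theorem 2.3

We integrate out $\mu$ and then apply the van Trees argument (Gill and Levit, 1995). By truncation we may assume that $T_n$ is bounded.

Take prior densities $\lambda$ for $\theta$ and $\rho$ for $\mu$, supported on the two balls. Obtain them by rescaling squares of fixed smooth compactly supported functions, so that their Fisher informations are $O(\delta^{-2})$.

Let $p_\theta$ be the density of $\mathbf X_n$ when $\mu\sim\rho$, and let $\varphi$ be the standard normal density. By (1),
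$$
p_\theta=e^{\ell_n^{\mathrm R}(\theta)}\int_{\mathbb R}\rho\big(\mu_n(\theta)-sk_n(\theta)^{-1/2}\big)\varphi(s)\,ds .
$$
Differentiating gives
$$
\nabla\log p_\theta=\mathbb E_\theta\Big[\nabla\ell_n^{\mathrm R}+\frac{\rho'}\rho(\mu)\,Y\,\Big|\,\mathbf X_n\Big],\qquad 
Y:=\nabla\mu_n(\theta)+\tfrac12(\mu_n(\theta)-\mu)\nabla\log k_n(\theta).
$$
Both $\nabla\ell_n^{\mathrm R}$ and $Y$ are functions of $\mathbf X_n-\mu\mathbf 1_n$, which is independent of $\mu$. The variable $(\rho'/\rho)(\mu)$ has mean zero. Step 2 of Section A.2 gives $\mathbb E|Y|^2\le CL^2/k_n\le C$.

By Jensen's inequality, the information $\mathcal J_n$ of $p_\theta$ thus satisfies $\mathcal J_n\le\mathcal I_n^{\mathrm R}+C\delta^{-2}I$. Put $c=1/2$ in this case. For the known-mean statement, take instead the density at $\mu_0$, so that $\mathcal J_n=\mathcal I_n$, and put $c=0$.

Let $v(\theta):=\mathcal F(\theta)^{-1}t$ and $\Upsilon:=\operatorname{div}_\theta(v\lambda p_\theta)/(\lambda p_\theta)$. Take expectations over $\theta\sim\lambda$ as well. Integration by parts gives
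$$
\mathbb E[(T_n-t^\top\theta)\Upsilon]=\mathbb E[t^\top\mathcal F^{-1}t].
$$
Since the score has mean zero, $\mathbb E\Upsilon^2=\mathbb E[v^\top\mathcal J_nv]+O(\delta^{-2})$. Expanding $\mathbb E(T_n-t^\top\theta-\Upsilon/n)^2\ge0$ and using Theorem 2.1, we obtain
$$
\mathbb E(T_n-t^\top\theta)^2\ge\frac2n\mathbb E[t^\top\mathcal F^{-1}t]-\frac{\mathbb E\Upsilon^2}{n^2}
\ge\mathbb E[t^\top\mathcal M_n(c)t]-\frac{C(L+\delta^{-2})}{n^2}.
$$
The supremum in the theorem is at least the prior average. ∎

### A.4 Proof of Theorem 2.6

For the sample mean,
$$
n^2\operatorname{Var}(\widetilde\mu_n)=\int|1-z^n|^2|1-z|^{-2}f_\theta .
$$
This is $O(L)$ if $\alpha=-1$. If $\alpha<-1$, it converges to $2\int|1-z|^{-2}f_\theta$ by the Riemann–Lebesgue lemma. Lemma B.4 then gives $r_n=O(L)$ and $r_n\sim\varrho n^{-1-\alpha}$, respectively.

Steps 1 and 2 of Section A.2 do not use Assumption 3, and neither does (A.6) for $x=u$. Write $\eta=\sqrt{r_n}Z$, and note that $x^\top\zeta=O_*(|x|\sqrt{1+r_n})$ for non-random $x$. The calculation of Step 3 then gives
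$$
\nabla G(\theta)=S+\tfrac12Lr_nZ^2a+O_*(L+r_n),\qquad J=O_*(L^2(1+r_n)). \tag{A.9}
$$

Suppose $\alpha>-2$. By (A.3), $|\varepsilon|\le n^{-c}$ on an overwhelming event, for some $c>0$. By (A.5) with $m=3$ and (A.9), $\nabla^2G=-n\mathcal F+o_{\mathbb P}(n)$ uniformly between $\theta$ and $\theta+\varepsilon$. Hence
$$
\varepsilon=n^{-1}(\mathcal F^{-1}+o_{\mathbb P}(1))\nabla G(\theta).
$$
The ratio $Lr_n/\sqrt n$ tends to zero if $\alpha>-3/2$ and to infinity otherwise. Together with (A.8) for the exact MLE, this proves parts 1 and 2.

Suppose $\alpha=-2$, so that $r_n\asymp n$. On $\{|\varepsilon|\le L^{-2}\}$, the first-order condition and (A.5) with $m=2$ bound $|\nabla G(\theta)|$ by an $O_*(n)$ variable. But (A.9) shows that $|\nabla G(\theta)|/n\to\infty$ in probability. This proves part 3.

Suppose $\alpha<-2$, and let
$$
R(\theta'):=(\mathbf X_n-\widetilde\mu_n\mathbf 1_n)^\top\Sigma_n(f_{\theta'})^{-1}(\mathbf X_n-\widetilde\mu_n\mathbf 1_n).
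$$
By (B.3), $G=-R/2+O(n)$ uniformly on $\Theta$. Since $R(\theta)=|\zeta|^2\ge\eta^2$, (A.4) gives $R(\theta')\ge n^{-C\epsilon}r_nZ^2$ for $|\theta'-\theta|\le\epsilon$.

As $a\ne0$, some $\theta_1\in\Theta$ has $\alpha(\theta_1)>\alpha$. Then $f_{\theta_1}\ge cf_\theta$, and
$$
R(\theta_1)\le C|\xi|^2+2k_n(\theta_1)(\widetilde\mu_n-\mu)^2=O_{\mathbb P}(n+n^{-1-\alpha(\theta_1)}).
$$
For small $\epsilon$ this is $o_{\mathbb P}(n^{-C\epsilon}r_n)$. So, with probability tending to one, $G(\theta_1)$ exceeds $G$ throughout the $\epsilon$-ball. This proves part 4. ∎

## B Supplement: Auxiliary Lemmas

**Lemma B.1.** *Let $f$ be admissible, $j\ge1$ and $g\in\mathcal P_n$. Then*
$$
\tau_f(|h|^j)=O(n),\qquad \int(h-L)_+^j|g|^2f\le C\|g\|^2,\qquad \int|h|^j|g|^2f\le CL^j\|g\|^2,
$$
*and $\|\Sigma_n(f)^{-1}\|_{\mathrm{op}}\le n^C$. If $B=A(\phi_1)\cdots A(\phi_m)$ with $|\phi_i|\le C(1+|h|)^{j_i}$, then $\|B\|_{\mathrm{op}}=O(L^{j_1+\dots+j_m})$ and $\operatorname{Tr}B=O(n)$.*

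**Proof.** The function $g(z)(1-z)^{-\alpha/2}$ has norm $\|g\|$ in the Hardy space $H^2$. Hence $|g(z)|^2\le Cn|1-z|^\alpha\|g\|^2$ on $|z|=(1+1/n)^{-1}$. Applying this to the reversed polynomial gives the same bound on $|z|=1+1/n$.

On that circle $|1-z|\asymp|1+2/n-z|$. The maximum principle for $g(z)(1+2/n-z)^{-\alpha/2}$ therefore yields
$$
|g(e^{i\omega})|^2\le Cn(|\omega|+1/n)^\alpha\|g\|^2 .
$$
This proves the bound on $\Sigma_n(f)^{-1}$. Since $K_n(\omega,\omega)=\sup_g|g(e^{i\omega})|^2/\|g\|^2$, it also gives
$$
K_n(\omega,\omega)f(\omega)\le Cn\{1+(n|\omega|)^{-\bar\alpha}\}.
$$
Integration gives $\tau_f(|h|^j)=O(n)$ and $\tau_f((h-L)_+^j)=O(1)$. The two inequalities follow from $|g|^2\le K_n\|g\|^2$ and $h\ge-\log2$. The second of them bounds $\|B\|_{\mathrm{op}}$.

Finally, Jensen's inequality in an eigenbasis gives $\operatorname{Tr}|A(\phi)|^m\le\tau_f(|\phi|^m)$. Hölder's inequality for traces then bounds $\operatorname{Tr}B$. ∎

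**Lemma B.2.** *For admissible $f=e^{\alpha h}$,*
$$
V_f(h)=O(L),\qquad \tau_f(h^2)=n\int h^2+\frac\alpha2L^2+O(L),
$$
$$
k_n^0:=\mathbf 1_n^\top\Sigma_n(f)^{-1}\mathbf 1_n=\frac{\Gamma(1-\alpha/2)^2}{\Gamma(1-\alpha)\Gamma(2-\alpha)}\frac{\Gamma(n+1-\alpha)}{\Gamma(n)}. \tag{B.1}
$$

**Proof.** Put $\nu=-\alpha/2>-1/2$, and let $(x)_m$ denote the rising factorial. The prediction formulas of Hosking (1981) can be stated as follows. The polynomials $Q_k$ defined by
$$
\sum_{k\ge0}Q_k(z)x^k=(1-xz)^{-\nu-1}(1-x)^{-\nu}
$$
are orthogonal in $L^2(f)$. Their norms and the prediction error variances $v_k$ are
$$
\|Q_k\|^2=\frac{\Gamma(k+2\nu+1)}{k!\,\Gamma(\nu+1)^2},\qquad 
v_k=\frac{k!\,\Gamma(k+2\nu+1)}{\Gamma(k+\nu+1)^2}.
$$
Summing $Q_k(1)^2/\|Q_k\|^2$ over $k<n$ gives (B.1), which is Adenstedt's formula.

Put $h_{kj}:=\langle hQ_k,Q_j\rangle/(\|Q_k\|\|Q_j\|)$. Since $\det\Sigma_n(f)=\prod_{k<n}v_k$, (A.2) gives
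$$
h_{kk}=\partial_\alpha\log v_k=O\big(\tfrac1{k+1}\big),\qquad V_f(h)=\sum_{k<n}\partial_\alpha^2\log v_k=O(L).
$$

We next compute $h_{kj}$ for $m=k-j\ge1$. Write $\partial_\nu Q_k=\sum_{j\le k}c_{kj}Q_j$. Differentiating $\langle Q_k,g\rangle=0$, for a fixed $g$ of degree less than $k$, gives
$$
h_{kj}=\tfrac12c_{kj}\|Q_j\|/\|Q_k\|.
$$
Let $Q_k^\epsilon$ be the coefficient of $x^k$ in $(1-xz)^{-\nu-1-\epsilon}(1-x)^{-\nu+\epsilon}$. Comparing generating functions shows that
$$
\partial_\nu Q_k=\partial_\epsilon Q_k^\epsilon\big|_{\epsilon=0}+\sum_{m=1}^k\frac2mQ_{k-m},\qquad 
\frac{(\nu+1)_l}{l!}z^l=\sum_{j\le l}\frac{(-\nu)_{l-j}}{(l-j)!}Q_j .
$$
Set $s=\nu+1+j$. By the second identity, the coefficient of $Q_j$ in $Q_k^\epsilon$ is $(\nu+1+\epsilon)_j/(\nu+1)_j$ times
$$
\sum_{l=0}^m\frac{(\nu-\epsilon)_{m-l}}{(m-l)!}\frac{(-\nu)_l(s+\epsilon)_l}{l!\,(s)_l}=\frac{(s+\nu)_m(-\epsilon)_m}{m!\,(s)_m}.
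$$
The equality compares coefficients of $x^m$ in Euler's transformation
$$
(1-x)^{\epsilon-\nu}\,{}_2F_1(-\nu,s+\epsilon;s;x)={}_2F_1(s+\nu,-\epsilon;s;x).
$$
Differentiating at $\epsilon=0$ gives $c_{kj}=m^{-1}\{2-(s+\nu)_m/(s)_m\}$. Hence
$$
h_{kj}=\frac1{2m}\bigg\{2\prod_{i=j+1}^k\Big(1+\frac{2\nu}i\Big)^{-1/2}-\prod_{i=j+1}^k\Big(1-\frac{\nu^2}{(i+\nu)^2}\Big)^{1/2}\bigg\}. \tag{B.2}
$$

For $j\le k/2$, (B.2) gives $h_{kj}^2\le Ck^{-2}\{1+((j+1)/k)^{2\nu}\}$. These terms sum to $O(1/k)$ because $2\nu>-1$. For $m<k/2$, the expression in braces is $1-2\nu m/k+O(m^2/k^2)$, so
$$
h_{kj}^2=\frac1{4m^2}-\frac\nu{mk}+O(k^{-2}).
$$
Thus $\sum_{j<k}h_{kj}^2=\pi^2/24-\nu k^{-1}\log k+O(1/k)$. Summing over $k<n$, we obtain
$$
\operatorname{Tr}[A(h)^2]=\sum_{k<n}h_{kk}^2+2\sum_{j<k<n}h_{kj}^2=\frac{\pi^2}{12}n-\nu L^2+O(L).
$$
Since $\int h^2=\pi^2/12$ and $\tau_f(h^2)=\operatorname{Tr}[A(h)^2]+V_f(h)$, the proof is complete. ∎

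**Lemma B.3.** *For admissible $f$ and regular $\phi$,*
$$
V_f(h)=O(L),\qquad V_f(\phi)=O(1),\qquad V_f(h^2,\phi)=O(L).
$$

**Proof.** We have $V_f(h)=\operatorname{Tr}[\Sigma_n(f)^{-1}\Psi_f]$, where $\Psi_f$ is the matrix of the quadratic form $g\mapsto\min_{g_1\in\mathcal P_n}\int|hg-g_1|^2f$. Both $\Sigma_n(f)$ and $\Psi_f$ are increasing and positively homogeneous in $f$. Since $f\asymp e^{\alpha h}$, the first bound follows from Lemma B.2.

For the second, write $\phi=\phi(0)+\sum_{j\ge0}\phi_j$, where
$$
\phi_j(\omega):=\int_0^{|\omega|}\phi'(x)\,\mathbb 1\{2^{-j-1}\pi<x\le2^{-j}\pi\}\,dx .
$$
Let $B_j(z):=(z-s_j)/(1-s_jz)$ with $s_j=1-2^{-j}$. This is a diffeomorphism of the unit circle, and $|B_j'|\ge c2^j$ for $|\omega|\le2^{-j}\pi$. Hence $|\phi_j'|\le C2^{-j\gamma}|B_j'|$ almost everywhere, and so $|\Delta\phi_j|\le C2^{-j\gamma}|\Delta B_j|$. By (A.1),
$$
V_f(\phi_j)\le C4^{-j\gamma}\iint|\Delta B_j|^2|K_n|^2f(x)f(y)=2C4^{-j\gamma}\|(1-P_n)B_jP_n\|_{\mathrm{HS}}^2 .
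$$
The last operator is a contraction that vanishes on $(1-s_jz)\mathcal P_{n-1}$, so it has rank at most one. Therefore $V_f(\phi)^{1/2}\le C\sum_j2^{-j\gamma}<\infty$.

For the third bound we may assume $\phi(0)=0$, so that $h\phi$ is regular. Insert the identity
$$
\Delta(h^2)\,\Delta\phi=2\,\Delta h\,\Delta(h\phi)-(\phi(x)+\phi(y))(\Delta h)^2
$$
into (A.1) and use the first two bounds. ∎

**Lemma B.4.** *Let $f=e^{\alpha h+\chi}$ be admissible, $k_n=\mathbf 1_n^\top\Sigma_n(f)^{-1}\mathbf 1_n$ and $w=\Sigma_n(f)^{-1}\mathbf 1_n/k_n$. Then*
$$
k_n=e^{-\chi(0)}k_n^0(1+O(1/L))\asymp n^{1-\alpha},\qquad \|(h-L)w\|^2\le C/k_n .
$$

**Proof.** The polynomial $w$ minimizes $\|g\|^2$ over $g\in\mathcal P_n$ with $g(1)=1$, and the minimum is $1/k_n$. Let $w_0$ be the minimizer for $\chi=0$. Let $\mathbb Q$ be the probability measure with density $k_n^0|w_0|^2e^{\alpha h}$.

The polynomial $m^{-1}(1+z+\dots+z^{m-1})$ equals $1$ at $z=1$. Its modulus is at most $1$ on the circle, and at most $1/2$ where $|1-z|\ge4/m$. Its product with $w_0$ is a competitor in $\mathcal P_{n+m}$, so
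$$
k_n^0/k_{n+m}^0\le1-\tfrac34\mathbb Q(|1-z|\ge4/m).
$$
By (B.1), $\mathbb Q(|1-z|\ge4/m)\le Cm/n$. Hence $\mathbb Q(h\le L-s)\le Ce^{-s}$ for $s\ge0$. Lemma B.1 controls $(h-L)_+$, and we conclude that $\mathbb E_{\mathbb Q}(h-L)^2=O(1)$.

For general $\chi$, put $g=w_0-w$. Since $g(1)=0$, it is orthogonal to $w$ in $L^2(f)$ and to $w_0$ in $L^2(e^{\alpha h})$. Thus
$$
\|g\|^2=\int w_0\bar g\,(1-e^{\chi(0)-\chi})f .
$$
Now $|\chi-\chi(0)|\le Ce^{-\gamma h}\le C(1+|h-L|)/L$. The moment bound under $\mathbb Q$ therefore gives
$$
\|g\|\le C\|w_0\|/L,\qquad k_n^0\|w_0\|^2=e^{\chi(0)}+O(1/L).
$$
The formula for $k_n=\|w\|^{-2}$ follows. Finally, Lemma B.1 gives $\|(h-L)w\|\le\|(h-L)w_0\|+CL\|g\|\le C\|w_0\|$. ∎

**Lemma B.5.** *Let $\ell$ be the log-likelihood of a centered model satisfying Assumptions 1 and 2, with true value $\theta\in\Theta_0$. For some $c>0$, on an overwhelming event,*
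$$
\ell(\theta')-\ell(\theta)\le L^2-cn|\theta'-\theta|^2\quad\text{for all }\theta'\in\Theta .
$$

**Proof.** Integrating (A.2) twice along $f^s$ and using Lemma B.3 gives, for admissible $f$,
$$
\log\det\Sigma_n(f)=n\int\log f+O(L). \tag{B.3}
$$
For any spectral density, Kolmogorov's prediction formula gives $\log\det\Sigma_n(f)\ge n\int\log f$. Therefore
$$
\mathbb E\,e^{(\ell(\theta')-\ell(\theta))/2}
=\frac{\det\Sigma_n(f_\theta)^{1/4}\det\Sigma_n(f_{\theta'})^{1/4}}{\det\Sigma_n((f_\theta+f_{\theta'})/2)^{1/2}}
\le\exp\Big\{CL-\frac n2\int\log\cosh\Big(\frac12\log\frac{f_{\theta'}}{f_\theta}\Big)\Big\}.
$$
The last integral is continuous, and positive for $\theta'\ne\theta$. Near $\theta$ it equals $\frac14(\theta'-\theta)^\top\mathcal F(\theta)(\theta'-\theta)+O(|\theta'-\theta|^3)$. By compactness it is at least $c|\theta'-\theta|^2$. Markov's inequality gives
$$
\mathbb P\big(\ell(\theta')-\ell(\theta)>L^2/2-cn|\theta'-\theta|^2\big)\le e^{CL-L^2/4}.
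$$

On the overwhelming event that all observations are at most $n$ in absolute value, Lemma B.1 bounds $|\nabla\ell|$ by $n^{C}$ on a neighborhood of $\Theta$. A union bound over a net of mesh $n^{-C-1}$, which has polynomially many points, completes the proof. ∎
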